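# How Many Coordinates Must a Euclidean Locality Sensitive Hash Function Read?

Claude

*Autonomous unpublished manuscript*

## Abstract

FastLSH accelerates Euclidean locality-sensitive hashing (LSH) by letting each hash function read only $m$ of the $n$ coordinates. We ask what the best scheme with this restriction can achieve. The key of a hash table may combine any number of such functions, which may be nonlinear, correlated and adaptively chosen. For approximation ratio $c$ and far collision probability $1/N$, with $\ln N\le n/32$, we prove that the optimal exponent is
$$\rho=\Theta\left(\min\left\{1,\ \frac1{c^2}+\frac1c\sqrt{\frac{n}{m(1+\ln N)}}\right\}\right).$$
For fixed $c$ there is a threshold at $m\asymp n/\log N$. Well below it, every data-independent index of this kind needs $N^{1-o(1)}$ table lookups and candidate checks per query. Well above it, the unrestricted optimum $N^{1/c^2+o(1)}$ is attained. FastLSH itself is locality sensitive in the worst case only if $m>n/c^2$. The lower bound rests on a new noise stability inequality for sets defined by constraints of width $m$.

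## 1 Introduction

Approximate nearest neighbor (ANN) search asks for a point close to a query among $N$ points of $\mathbb R^n$. LSH (Indyk & Motwani, 1998) solves it with about $N^\rho$ hash tables, where the exponent $\rho$ depends on the hash family and the approximation ratio $c$. Under the $l_2$ norm, E2LSH (Datar et al., 2004) has $\rho\approx1/c$ and ball carving (Andoni & Indyk, 2006) has $\rho=1/c^2+o(1)$. Improving on Motwani et al. (2007), O'Donnell et al. (2014) showed that $1/c^2$ is optimal for data-independent families.

Each of these hash functions reads the whole input, and several proposals reduce that cost. ACHash (Dasgupta et al., 2011) mixes the coordinates by a Hadamard transform before projecting sparsely. FastLSH (Tan et al., 2023) omits the mixing and applies E2LSH to $m$ sampled coordinates. Verma & Pratap (2025) divide the coordinates among the hash functions of a table. The last two schemes are analyzed through central limit theorems, which do not give a guarantee over all pairs of points.

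The basic obstacle to such a guarantee is known. A near pair may differ slightly in every coordinate, while a far pair differs in only one. Dasgupta & Sinha (2013, Section 3.3) use this contrast against coordinate splits, and Bazzani & Dasgupta (2026) prove lower bounds for $k$-d trees on random data. These results concern particular algorithms. They leave open what a well-designed combination of many overlapping functions of $m$ coordinates could do. To our knowledge, the best lower bound for that class was the general $1/c^2$.

**Our Contribution:** We determine the optimal exponent of this class up to absolute constants, simultaneously in $n$, $m$, $c$ and $N$ (Theorem 4.6). We also find its exact limits, $1$ and $1/c^2$, on the two sides of the threshold $m\asymp n/\log N$ (Corollary 4.7). For $m\le n/2$, FastLSH turns out to be optimal up to a constant among schemes that draw their hash functions independently. Coordinating the functions of a table saves a factor of order $\log N$ in $m$, and no more.

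The main work is the lower bound. Near points collide with probability only $N^{-\rho}$, so the triangle inequality for separation probabilities says nothing. We instead bound the boundary of a bucket *conditionally on a rare collision*. The argument combines the critical clauses of Paturi et al. (1999) with random restrictions at rate $\Theta(1/m)$, as in Håstad (1986) and Boppana (1997).

## 2 Preliminaries

We write $\|\cdot\|$ for the $l_2$ norm and $e_j$ for the unit vectors. The standard normal density and distribution function are $\phi$ and $\Phi$. Implied constants are absolute unless indicated.

### 2.1 Locality Sensitive Hashing

**Definition 2.1.** Let $c>1$. A distribution over maps $H$ on $\mathbb R^n$ is *$(1,c,p_1,p_2)$-sensitive* if, for all $u,v$,

- $\|u-v\|\le1$ implies $\Pr[H(u)=H(v)]\ge p_1$;
- $\|u-v\|\ge c$ implies $\Pr[H(u)=H(v)]\le p_2$.

We put $\kappa=\ln(1/p_2)$ and $\rho=\ln(1/p_1)/\kappa$. The family is *locality sensitive* if $p_1>p_2$.

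### 2.2 FastLSH

FastLSH draws $m\le n$ independent uniform indices. Let $S(v)\in\mathbb R^m$ list the corresponding entries of $v$. The hash value is $\lfloor(\langle a,S(v)\rangle+b)/w\rfloor$, where $a$ is standard Gaussian and $b$ is uniform in $[0,w]$.

### 2.3 Local Hash Families

**Definition 2.2.** A subset $A$ of $\mathbb R^n$ or $\mathbb Z^n$ is *$m$-local* if every $y\notin A$ has a *certificate*: a set $C$ of at most $m$ coordinates such that no point of $A$ agrees with $y$ on $C$. A hash family is $m$-local if every bucket of every member is $m$-local.

A function that reads at most $m$ coordinates of each input, even adaptively, has $m$-local buckets. Intersections of $m$-local sets are $m$-local. The definition therefore covers keys $H=(h_1,\dots,h_k)$ made of such functions, for any $k$ and any joint distribution. It also covers data-independent partition trees of any depth with such functions at the nodes.

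Let $\rho^*(n,m,c,\kappa)$ be the infimum of $\rho$ over $m$-local $(1,c,p_1,e^{-\kappa})$-sensitive families.

## 3 Local LSH via Coordinate Blocks

### 3.1 The Block Family

The construction has two familiar ingredients. One is to split the coordinates into blocks, as in product quantization (Jégou et al., 2011) and product codes (Becker et al., 2016). The other is correlated sampling (Kleinberg & Tardos, 2002) from translates of a density, as used for rounding by Kindler et al. (2008).

Let $\phi_d$ be the standard Gaussian density on $\mathbb R^d$. For $v\in\mathbb R^d$ put
$$\Gamma(v)=\{(z,h):0<h\le\phi_d(z-2\sqrt2\,v)\}.$$
Draw a unit-intensity Poisson process of points $(z,h,\tau)\in\mathbb R^d\times(0,\infty)^2$. Let $g(v)$ be the point of least $\tau$ with $(z,h)\in\Gamma(v)$.

Split $v\in\mathbb R^n$ into $B=\lceil n/m\rceil$ blocks $v^1,\dots,v^B$ of at most $m$ coordinates. With independent maps $g_1,\dots,g_B$ of the above kind, define
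$$H(v)=\big(g_1(\lambda v^1),\dots,g_B(\lambda v^B)\big),\qquad\lambda=\sqrt\kappa/c.\tag{1}$$
This family is $m$-local. It shows what locality permits, and we make no claim about the time needed to evaluate $g$.

### 3.2 ANN Search Using Local Keys

An *$m$-local index* consists of $L$ tables with $m$-local keys, drawn from any joint distribution independent of the data. Every pair at distance at most $1$ must collide in some table with probability at least $1/2$.

Its *query work* is $L(1+Np_2)$, where $p_2$ is the supremum, over far pairs, of the collision probability in a uniformly chosen table. This is the number of lookups plus the worst-case expected number of far points retrieved, counted with multiplicity.

## 4 Theoretical Analysis

We first compute the collision probabilities of the two concrete families. We then prove an inequality for arbitrary local sets and derive the optimal exponent from it. The proofs are in Appendix A.

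### 4.1 Probability of Collision

**Lemma 4.1.** Let $Z\sim\mathrm{Bin}(m,1/n)$ and $c_*=\sqrt{m/n}\,/\,\mathbb E\sqrt Z$. Then $\sqrt{n/m}\le c_*\le2\sqrt{n/m}$. FastLSH is locality sensitive for some width $w$ if and only if $c>c_*$. Its exponent tends to $c_*/c$ as $w\to\infty$.

Thus the equivalence with E2LSH in Tan et al. (2023), which lets $m\to\infty$ for a fixed pair, is not uniform over pairs when $m<n$.

**Lemma 4.2.** If $\|u-v\|=s$, then $e^{-s^2-3s}\le\Pr[g(u)=g(v)]\le e^{-s^2}$. The family (1) has $p_2=e^{-\kappa}$ and
$$\rho\le\frac1{c^2}+\frac5c\sqrt{\frac n{m\kappa}}.$$

### 4.2 Stability of Local Sets

Let $A\subset\mathbb Z^n$ be finite and nonempty, and let $y$ be uniform in $A$. For an independent random vector $\zeta\in\mathbb Z^n$, write
$$\mathrm{St}_A(\zeta)=\Pr[y+\zeta\in A].$$
Call coordinate $j$ *critical* at $y$ if $y+e_j\notin A$ or $y-e_j\notin A$. Let $I(y)$ be the set of critical coordinates.

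Our near pairs differ in only about $n/m$ coordinates. Let $T$ contain each coordinate independently with probability $\beta=1/(100m)$. Let $\Lambda,\Lambda'$ have independent entries, each equal to $i\in\mathbb Z$ with probability $2^{-|i|}/3$. Set
$$\eta=\Lambda'_T-\Lambda_T,$$
where the subscript sets the entries outside $T$ to zero.

**Lemma 4.3.** If $A$ is $m$-local and $\sigma=\mathrm{St}_A(\eta)$, then
$$\mathbb E\big[\,|I(y)\cap T|\ \big|\ y+\eta\in A\big]\le600\ln(1/\sigma).$$

The bound involves neither the size of $A$ nor the number of constraints defining it. It allows us to add long jumps to the noise. Fix an integer $t\ge1$ and $0<\gamma\le1/4$. Independently for each $j\in T$, let $\xi_j$ equal $t$ or $-t$ with probability $\gamma/2$ each, and $0$ otherwise. Put $\xi_j=0$ outside $T$.

**Lemma 4.4.** If $A$ is $m$-local and $\zeta$ is a sum of $r$ independent copies of $\eta+\xi$, then
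$$\mathrm{St}_A(\zeta)\ge\mathrm{St}_A(\eta)^{\,r(1+3600\gamma t)}.$$

A jump of length $t$ adds $t^2$ to the squared distance, yet its cost in the exponent is linear in $t$. This is the source of the improvement over $1/c^2$.

### 4.3 The Optimal Exponent

**Theorem 4.5.** There is an absolute constant $C_0$ such that every $m$-local $(1,c,p_1,e^{-\kappa})$-sensitive family with $0<\kappa\le n/32$ satisfies
$$\kappa-\ln2\le(1+\Delta)\ln\frac2{p_1},\qquad\Delta=C_0\min\left\{c^2,\ c\sqrt{\frac{m\kappa}n}\right\}.$$

**Theorem 4.6.** For $n\ge640$, $1\le m\le n$, $c>1$ and $0<\kappa\le n/32$,
$$\rho^*(n,m,c,\kappa)=\Theta\left(\min\left\{1,\ \frac1{c^2}+\frac1c\sqrt{\frac n{m(1+\kappa)}}\right\}\right).$$

The factor $1+\Delta$ in Theorem 4.5 tends to $1$ when $c^2m\kappa/n\to0$. This gives the threshold.

**Corollary 4.7.** Fix $c>1$ and let $N\to\infty$ with $n\ge32\ln N$.

1. If $m=o(n/\log N)$, every $m$-local index has query work at least $N^{1-o(1)}$.
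2. If $m=\omega(n/\log N)$, some $m$-local index has query work at most $N^{1/c^2+o(1)}$.

When the functions in a key are drawn independently from one family, as in FastLSH, the exponent is that of a single function.

**Corollary 4.8.** Let $n\ge640$, $m<n$ and $K=\ln\frac n{n-m}$. Among families whose members read at most $m$ coordinates of each input, the infimum of $\min\{1,\rho\}$ is
$$\Theta\left(\min\left\{1,\ \frac1{c^2}+\frac1{c\sqrt K}\right\}\right).$$

For $m\le n/2$, FastLSH attains this order by Lemma 4.1. For large $c$, an exponent $O(1/c^2)$ forces independent functions to read all but an $e^{-\Omega(c^2)}$ fraction of the coordinates.

## 5 Extension to Other Similarity Metrics

Tan et al. (2023) leave coordinate sampling under $l_p$ norms as future work. Lemma 4.4 does not refer to a norm, so it applies there too. Without locality, the exponent $1/c^p+o(1)$ is attainable (Nguyen, 2013).

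**Theorem 5.1.** Let $1<p<2$. Under the $l_p$ norm, in the parameter range of Theorem 4.6, the optimal exponent of $m$-local families is
$$\Theta_p\left(\min\left\{1,\ \frac1{c^p}+\frac1c\left(\frac n{m(1+\kappa)}\right)^{1-1/p}\right\}\right).$$

The proof is in Appendix B.

## 6 Numerical Values

We ran no experiments. The table evaluates Lemma 4.1 at $m=30$, the setting of Tan et al. (2023), in the dimensions of four of their datasets.

| Dataset | Sift | Sun | Gist | Trevi |
|---|---|---|---|---|
| $n$ | 128 | 512 | 960 | 4096 |
| $c_*$ | 2.2 | 4.2 | 5.7 | 11.7 |

These are worst-case thresholds. They are compatible with good measured recall on data whose differences are spread over many coordinates.

## 7 Conclusion

We determined the order of the optimal exponent for Euclidean LSH built from functions of $m$ coordinates. Independent functions need $m$ of order $n/c^2$ to be useful, and coordinated ones need order $n/(c^2\log N)$. To go lower in the worst case, an LSH scheme must leave this model, for example by mixing the coordinates first or by depending on the data. The exact exponent when $m\log N/n$ tends to a positive constant remains open.

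## References

- Andoni, A. and Indyk, P. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS, 2006.
- Bazzani, M. and Dasgupta, S. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.
- Becker, A., Ducas, L., Gama, N. and Laarhoven, T. New directions in nearest neighbor searching with applications to lattice sieving. SODA, 2016.
- Boppana, R. The average sensitivity of bounded-depth circuits. Inf. Process. Lett., 1997.
- Dasgupta, A., Kumar, R. and Sarlós, T. Fast locality-sensitive hashing. KDD, 2011.
- Dasgupta, S. and Sinha, K. Randomized partition trees for exact nearest neighbor search. arXiv:1302.1948, 2013.
- Datar, M., Immorlica, N., Indyk, P. and Mirrokni, V. Locality-sensitive hashing scheme based on p-stable distributions. SoCG, 2004.
- Håstad, J. Almost optimal lower bounds for small depth circuits. STOC, 1986.
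- Indyk, P. and Motwani, R. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC, 1998.
- Jégou, H., Douze, M. and Schmid, C. Product quantization for nearest neighbor search. IEEE TPAMI, 2011.
- Kindler, G., O'Donnell, R., Rao, A. and Wigderson, A. Spherical cubes and rounding in high dimensions. FOCS, 2008.
- Kleinberg, J. and Tardos, É. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.
- Motwani, R., Naor, A. and Panigrahy, R. Lower bounds on locality sensitive hashing. SIAM J. Discrete Math., 2007.
- Nguyen, H. L. Approximate nearest neighbor search in $\ell_p$. arXiv preprint, 2013.
- O'Donnell, R., Wu, Y. and Zhou, Y. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). ACM Trans. Comput. Theory, 2014.
- Paturi, R., Pudlák, P. and Zane, F. Satisfiability coding lemma. Chicago J. Theor. Comput. Sci., 1999.
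- Tan, Z., Wang, H., Xu, B., Luo, M. and Du, M. Fast locality sensitive hashing with theoretical guarantee. arXiv:2309.15479, 2023.
- Verma, B. D. and Pratap, R. Faster and space efficient indexing for locality sensitive hashing. arXiv:2503.06737, 2025.

# Appendix

## A Proofs

### A.1 Proof of Lemma 4.1

Put $\alpha=m/n$. The bounds on $c_*$ follow from
$$\alpha/2\le1-e^{-\alpha}\le\Pr[Z\ge1]\le\mathbb E\sqrt Z\le\mathbb EZ=\alpha.$$

Let $q(s)=\mathbb E\min\{1,s|G|/w\}$ with $G$ standard normal. FastLSH separates a pair with difference $x$ with probability $\mathbb E\,q(\|S(x)\|)$. Since $q$ is increasing and concave, this is an increasing, concave and symmetric function of $(x_1^2,\dots,x_n^2)$. On a simplex, such a function is largest at the center and smallest at the vertices. The best parameters are therefore
$$1-p_1=q(\sqrt\alpha),\qquad1-p_2=\mathbb E\,q(c\sqrt Z).$$

The ratio $c\sqrt{Z/\alpha}$ is either $0$ or at least $1$. Concavity and $q(0)=0$ give $1-p_2\le(c/c_*)(1-p_1)$, so $p_1\le p_2$ when $c\le c_*$. As $w\to\infty$ we have $wq(s)\to s\,\mathbb E|G|$. Hence $\rho\to c_*/c$, which also proves the converse. ∎

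### A.2 Proof of Lemma 4.2

A collision occurs exactly when the earliest point over $\Gamma(u)\cup\Gamma(v)$ lies over $\Gamma(u)\cap\Gamma(v)$. With $x=\sqrt2\,s$, these regions have measures $2\Phi(x)$ and $2\Phi(-x)$. The collision probability is thus $\Phi(-x)/\Phi(x)$.

The upper bound follows from $\Phi(-x)\le\frac12e^{-x^2/2}$ and $\Phi(x)\ge\frac12$. For the lower bound, the standard estimate $\phi(x)/\Phi(-x)\le x+1$ gives
$$\frac d{dx}\ln\frac{\Phi(x)}{\Phi(-x)}=\frac{\phi(x)}{\Phi(x)}+\frac{\phi(x)}{\Phi(-x)}\le x+2.$$
Integrating from $0$ bounds the logarithm by $s^2+2\sqrt2\,s\le s^2+3s$.

Now multiply over the blocks and apply Cauchy–Schwarz. Under (1), a pair at distance $s$ collides with probability between $\exp(-\lambda^2s^2-3\lambda\sqrt B\,s)$ and $\exp(-\lambda^2s^2)$. The claim follows from $B\le2n/m$. ∎

### A.3 Proof of Lemma 4.3

Define $f_T(z)=\Pr_\Lambda[z+\Lambda_T\in A]$, so that $\sum_zf_T(z)=|A|$. Given $(y,T,\Lambda)$, the event $y+\eta\in A$ has probability $F=f_T(y-\Lambda_T)\le1$.

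Write $\mathbb E^*$ for expectation conditional on this event, and put $\ell=\ln(1/\sigma)$. For a positive function $Y$ of $(y,T,\Lambda)$ we have $\mathbb E^*Y=\mathbb E[FY]/\sigma$. By Jensen's inequality,
$$\mathbb E[FY]\le1\quad\Longrightarrow\quad\mathbb E^*\ln Y\le\ell.\tag{2}$$
For nonnegative $Y$, the substitution $z=y-\Lambda_T$ gives
$$\mathbb E[FY]=\frac1{|A|}\,\mathbb E_T\sum_zf_T(z)\,\mathbb E_\Lambda\big[\mathbf 1_A(z+\Lambda_T)\,Y(z+\Lambda_T,T,\Lambda)\big].\tag{3}$$

For each $y\in A$ and $j\in I(y)$, fix a neighbor $y\pm e_j\notin A$ and a certificate $C_j(y)$ for that neighbor. Since $y\in A$, we have $j\in C_j(y)$.

For $W\subseteq T$, call $j\in W$ *isolated* if
$$j\in I(y),\qquad\Lambda_j=0,\qquad C_j(y)\cap W=\{j\}.$$
Let $X=X(y,T,\Lambda)$ be the average of $(6/5)^{\#\text{isolated}}$ over a uniformly random subset $W$ of $T$.

**Step 1: $\mathbb E[FX]\le1$.** Fix $T$, $W$, $z$ and the entries of $\Lambda$ outside $W$. Then $y=z+\Lambda_T$ is fixed outside $W$. Let $A'$ be the set of points of $A$ that agree with $y$ outside $W$. Let $V$ be the set of $j\in W$ for which at least one of $z_j-1$, $z_j+1$ is not the $j$-th coordinate of any point of $A'$. The set $V$ does not depend on $\Lambda_W$.

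Each $j\in V$ has an excluded value of probability $1/6$, so $\Pr_{\Lambda_W}[y\in A]\le(5/6)^{|V|}$.

Suppose that $y\in A$ and $j$ is isolated. Then $y_j=z_j$, and $C_j(y)\setminus\{j\}$ lies outside $W$. The certificate therefore excludes one of $z_j\pm1$ throughout $A'$, so $j\in V$. It follows that
$$\mathbb E_{\Lambda_W}\big[\mathbf 1_A(y)\,(6/5)^{\#\text{isolated}}\big]\le1.$$
Average over $W$ and the remaining entries of $\Lambda$, and apply (3).

**Step 2: for each fixed $y\in A$, $\ \mathbb E_{T,\Lambda}[1/X]\le e^{-\beta|I(y)|/200}$.** Abbreviate $I=I(y)$ and $C_j=C_j(y)$. Start with a pool $P$ consisting of the $j\in I$ that belong to $C_i$ for at most $2m$ indices $i\in I$. Since $\sum_{i\in I}|C_i|\le m|I|$, initially $|P|\ge|I|/2$.

Start also with empty sets $J$ and $U$. While $P$ is nonempty, take its least element $j$ and reveal whether $j\in T$.

- If $j\notin T$, delete $j$ from $P$.
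- If $j\in T$, add $j$ to $J$. Reveal membership in $T$ for the still unrevealed elements of $C_j$, and add those in $T$ to $U$. Delete from $P$ all elements of $C_j$ and all $i$ with $j\in C_i$. At most $3m$ elements are deleted.

Elements of the pool are always unrevealed. Every revealed element of $T$ lies in exactly one of $J$ and $U$. The deletions ensure that $i\notin C_j$ for distinct $i,j\in J$, whichever was chosen first. Hence $C_j\cap T\subseteq\{j\}\cup U$ for every $j\in J$.

Consequently, if $W\cap U=\emptyset$, every $j\in J\cap W$ with $\Lambda_j=0$ is isolated. This gives
$$X\ge2^{-|U|}(11/10)^{\#\{j\in J:\ \Lambda_j=0\}}.$$
The sets $J,U$ do not depend on $\Lambda$, and $\Pr[\Lambda_j=0]=1/3$. Thus $\mathbb E_\Lambda[1/X]\le2^{|U|}(32/33)^{|J|}$.

During the process, track
$$M=2^{|U|}(32/33)^{|J|}e^{-\beta|P|/100}.$$
Since $\beta m=1/100$, one step multiplies $M$ by a factor whose conditional mean is at most
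$$(1-\beta)e^{\beta/100}+\beta\cdot\tfrac{32}{33}(1+\beta)^me^{3m\beta/100}\le(1-0.99\beta)+0.98\beta\le1.$$
So $M$ is a supermartingale. It starts at a value at most $e^{-\beta|I|/200}$, and $P$ is empty after at most $n$ steps. This proves Step 2.

**Step 3.** For fixed $y$ we also have $\mathbb E_T\,2^{|I(y)\cap T|}=(1+\beta)^{|I(y)|}\le e^{\beta|I(y)|}$. Since $F\le1$, implication (2) applies to each of
$$X,\qquad e^{\beta|I(y)|/200}/X,\qquad2^{|I(y)\cap T|}e^{-\beta|I(y)|}.$$
Adding the first two conclusions gives $\mathbb E^*\beta|I(y)|\le400\ell$. The third then gives $\mathbb E^*|I(y)\cap T|\le401\ell/\ln2\le600\ell$. ∎

### A.4 Proof of Lemma 4.4

Keep the notation of A.3. Fix $T$ and $j\in T$, write $f=f_T$, and put
$$q_j(z)=\Pr_\Lambda[\,z+\Lambda_T\in A\ \text{ and }\ j\in I(z+\Lambda_T)\,].$$
Shifting $\Lambda_j$ by one changes each point probability by a factor of at most $2$. Hence $f(z+e_j)\le2f(z)$ and $q_j(z+e_j)\le2q_j(z)$.

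By the definition of a critical coordinate,
$$-q_j(z)\le f(z+e_j)-f(z)\le q_j(z+e_j).$$
Therefore $|f(z+e_j)^2-f(z)^2|\le6f(z)q_j(z)$.

For nonnegative $x,x'$ we have $(x-x')^2\le|x^2-x'^2|$. Telescoping over $t$ unit steps gives
$$\sum_z\big(f(z+te_j)-f(z)\big)^2\le t\sum_z|f(z+e_j)^2-f(z)^2|\le6t\sum_zf(z)q_j(z).$$
Sum over $j\in T$ and average over $T$. By (3) with $Y=|I(y)\cap T|$ and Lemma 4.3,
$$\mathbb E_T\sum_{j\in T}\sum_z\big(f_T(z+te_j)-f_T(z)\big)^2\le3600\,t\,|A|\,\sigma\ell.\tag{4}$$

Let $d\theta$ be normalized Lebesgue measure on $[-\pi,\pi]^n$. Taking $Y=1$ in (3) gives $\mathbb E_T\sum_zf_T(z)^2=|A|\sigma$. By Parseval's identity, weighting $(T,\theta)$ by $|\hat f_T(\theta)|^2/(|A|\sigma)$ defines a probability measure $\mu$, and (4) becomes
$$\mathbb E_\mu\sum_{j\in T}2(1-\cos t\theta_j)\le3600\,t\ell.$$
Parseval's identity also gives
$$\mathrm{St}_A(\eta+\xi)=\frac1{|A|}\,\mathbb E\sum_zf_T(z)f_T(z+\xi)=\sigma\,\mathbb E_\mu\prod_{j\in T}\big(1-\gamma(1-\cos t\theta_j)\big).$$
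Use $1-x\ge e^{-2x}$ on $[0,1/2]$ and then Jensen's inequality. The right side is at least $\sigma e^{-3600\gamma t\ell}=\sigma^{1+3600\gamma t}$.

Finally, the characteristic function $\chi$ of $\eta+\xi$ is nonnegative, because it is nonnegative conditionally on $T$. Since $|\hat{\mathbf 1}_A|^2d\theta/|A|$ is a probability measure, Jensen's inequality gives
$$\mathrm{St}_A(\zeta)=\int\chi^r\,\frac{|\hat{\mathbf 1}_A|^2}{|A|}\,d\theta\ \ge\ \left(\int\chi\,\frac{|\hat{\mathbf 1}_A|^2}{|A|}\,d\theta\right)^r=\mathrm{St}_A(\eta+\xi)^r.\tag{5}$$
This proves the lemma. ∎

### A.5 Proof of Theorem 4.5

**From sets to families.** Suppose that random vectors $\eta,\zeta\in\mathbb Z^n$ and numbers $a>0$, $\nu\ge1$ satisfy:

1. $\mathrm{St}_A(\zeta)\ge\mathrm{St}_A(\eta)^\nu$ for every finite nonempty $m$-local $A$;
2. $\Pr[a\|\eta\|\le1]\ge1/2$;
3. $\Pr[a\|\zeta\|<c]\le e^{-\kappa}$.

Draw $H$ from the family and $y$ uniformly from a cube $Q\subset\mathbb Z^n$. The set $A=\{y'\in Q:H(ay')=H(ay)\}$ is $m$-local, and given $A$ the point $y$ is uniform in it. Hence
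$$\mathbb E\,\mathrm{St}_A(\zeta)\le2e^{-\kappa},\qquad\mathbb E\,\mathrm{St}_A(\eta)\ge p_1\Pr[a\|\eta\|\le1,\ y+\eta\in Q].$$
Apply condition 1 and Jensen's inequality, and let the side of $Q$ tend to infinity. We obtain $2e^{-\kappa}\ge(p_1/2)^\nu$, that is,
$$\kappa-\ln2\le\nu\ln(2/p_1).$$

It remains to satisfy conditions 1–3 with $\nu\le1+\Delta$. Put $\vartheta=m\kappa/n$.

**Case $\vartheta\le c^2$.** Take $\eta,\zeta$ from Lemma 4.4. With $D=\beta n$, choose
$$a=\frac1{4\sqrt D},\qquad r=\left\lceil\frac{128\kappa}D\right\rceil,\qquad\gamma=\frac{32\kappa}{rD},\qquad t=\left\lceil2c\sqrt{D/\kappa}\right\rceil.$$
Then $\gamma\le1/4$ and $\kappa/D=100\vartheta$. Condition 1 holds with
$$\nu=r+3600\,r\gamma t\le1+O(\vartheta+c\sqrt\vartheta)=1+O(c\sqrt\vartheta).$$

Each $\Lambda_j$ has variance $4$, so $\mathbb E\|\eta\|^2=8D$. Markov's inequality gives condition 2.

The coordinates of $\zeta$ are independent. Since $r\beta\gamma=32\kappa/n\le1$, each receives at least one jump with probability at least $1-e^{-32\kappa/n}\ge16\kappa/n$. Condition on everything except the sign of its first jump. The two possible values of $\zeta_j$ differ by $2t$, so one has absolute value at least $t$. Thus $\Pr[|\zeta_j|\ge t]\ge8\kappa/n$.

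By the Chernoff bound, with probability at least $1-e^{-\kappa}$ there are at least $4\kappa$ such coordinates. In that event $a\|\zeta\|\ge2at\sqrt\kappa\ge c$, which is condition 3.

**Case $\vartheta>c^2$.** Here we use the argument of O'Donnell et al. (2014), which needs no locality. Set
$$r=\lceil16c^2\rceil,\qquad\gamma=\frac{32\kappa}{rn}\le\frac1{16},\qquad a=\sqrt{\frac r{64\kappa}}.$$
Let $\eta$ now have independent coordinates, equal to $1$ or $-1$ with probability $\gamma/2$ each and $0$ otherwise. Let $\zeta$ be a sum of $r$ independent copies.

The characteristic function of $\eta$ is nonnegative, so the computation (5) gives condition 1 with $\nu=r\le1+16c^2$. Condition 2 follows from $a^2\,\mathbb E\|\eta\|^2=1/2$. The jump count above, with $t=1$, gives $a\|\zeta\|\ge\sqrt r/4\ge c$ with probability at least $1-e^{-\kappa}$. ∎

### A.6 Proof of Theorem 4.6

**Upper bound.** Choose a constant map with probability $e^{-\kappa}$ and the identity map otherwise. This family is $1$-local and has $\rho=1$. For $\kappa\ge1$, Lemma 4.2 supplies the other term of the minimum.

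For $\kappa<1$, take the family (1) with parameter $1$, and let $p_1$ be its near collision probability. Use it with probability $\pi_0=(1-e^{-\kappa})/(1-e^{-1})\le2\kappa$, and use a constant map otherwise. Far pairs collide with probability at most $e^{-\kappa}$. Near pairs collide with probability at least $1-\pi_0+\pi_0p_1\ge p_1^{\pi_0}$. So the exponent at most doubles.

**Lower bound.** Concatenating independent copies preserves both $\rho$ and locality. If $\kappa<10$, this lets us move $\kappa$ into $[10,20]$, which changes $1+\kappa$ by a bounded factor. We may therefore assume $10\le\kappa\le n/32$.

Put $\kappa_1=\ln(1/p_1)$. It is positive, since $p_1=1$ would make every pair collide almost surely. It suffices to show $\kappa\le8(1+\Delta)\kappa_1$, because $1/(1+\Delta)$ has the order claimed in the theorem.

If $\kappa_1\ge1/4$, then $\ln(2/p_1)\le4\kappa_1$, and Theorem 4.5 gives $\kappa/2\le4(1+\Delta)\kappa_1$.

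If $\kappa_1<1/4$, let $d=\lfloor1/(2\kappa_1)\rfloor\ge1/(4\kappa_1)$. A union bound along a segment shows that pairs at distance at most $d$ collide with probability at least $1-d\kappa_1\ge1/2$. In particular $d<c$. After rescaling, the family is $(1,c/d,1/2,e^{-\kappa})$-sensitive.

Replacing $c$ by $c/d$ divides $\Delta$ by at least $d$. Theorem 4.5 then gives $\kappa-\ln2\le(1+4\kappa_1\Delta)\ln4$. Hence $\frac34\kappa\le\kappa-\ln8\le6\kappa_1\Delta$. ∎

### A.7 Proof of Corollary 4.7

For part 1, a uniformly chosen table defines an $m$-local family with $p_1\ge1/(2L)$. Put $\kappa=\min\{\ln(1/p_2),\ln N\}$ and $\delta=C_0c\sqrt{m\ln N/n}=o(1)$. Theorem 4.5 gives $\ln(8L)\ge\kappa/(1+\delta)$, and this is trivial if $\kappa=0$. Since $1+Np_2\ge Ne^{-\kappa}$,
$$L(1+Np_2)\ge\tfrac18Ne^{-\kappa\delta/(1+\delta)}\ge\tfrac18N^{1/(1+\delta)}.$$

For part 2, use $L=\lceil1/p_1\rceil$ independent tables from (1) with $\kappa=\ln N$. A near pair collides in some table with probability at least $1-1/e$. By Lemma 4.2 the work is at most $2L\le N^{1/c^2+o(1)}$. ∎

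### A.8 Proof of Corollary 4.8

Put $\alpha=m/n=1-e^{-K}$. On input $0$, some coordinate $j$ is read with probability at most $\alpha$. Whenever it is not read, $0$ and $ce_j$ collide. Thus $\kappa\le K\le\ln n\le n/32$. Since $\alpha(1+K)\le2K$, Theorem 4.6 gives the lower bound.

For the upper bound, let $K'=\max\{1,K\}$. Choose a uniform $m$-subset $S$ of the coordinates and hash $v$ to $g(\sqrt{K'}\,v_S/c)$. For $x\ne0$, the ratio $\|x_S\|^2/\|x\|^2$ lies in $[0,1]$ and has mean $\alpha$. By Lemma 4.2 and convexity we may take
$$p_2=1-\alpha+\alpha e^{-K'}.$$
This is at most $1-(1-1/e)K/2$ when $K\le1$, and at most $2e^{-K}$ when $K\ge1$. In both cases $\ln(1/p_2)=\Omega(K)$.

Lemma 4.2, Jensen's inequality and $\alpha K'\le K$ give $\ln(1/p_1)\le K/c^2+3\sqrt K/c$. Dividing proves the claim. ∎

## B Extension to $l_p$ Norms

We prove Theorem 5.1.

**Lower bound.** Integer vectors satisfy $\|\eta\|_p^p\le\|\eta\|^2$. Repeat A.5 with the following parameters.

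- If $\vartheta\le c^p$, use the first case with $a=(16D)^{-1/p}$ and $t=\lceil c(4D/\kappa)^{1/p}\rceil$. Then $\nu\le1+O(\vartheta+c\vartheta^{1-1/p})=1+O(c\vartheta^{1-1/p})$.
- If $\vartheta>c^p$, use the second case with $r=\lceil16c^p\rceil$, $a=(r/(64\kappa))^{1/p}$ and $t=1$.

In both cases $a^p\,\mathbb E\|\eta\|_p^p\le1/2$ and $at(4\kappa)^{1/p}\ge c$, so conditions 2 and 3 hold in $l_p$. Theorem 4.5 follows with $\Delta=C_0\min\{c^p,\ c\,\vartheta^{1-1/p}\}$. The lower bound argument of A.6 then applies unchanged.

**Upper bound.** We use the classical representation of stable laws as Gaussian mixtures. Let $Y,Y_1,\dots,Y_n$ be independent positive stable variables with $\mathbb Ee^{-xY}=e^{-x^{p/2}}$. Since $p>1$, the moment $\mu_p=\mathbb E\sqrt Y$ is finite.

Multiply coordinate $j$ by $\sqrt{Y_j}$ and apply (1) with $\lambda=\kappa^{1/p}/c$. Consider a pair with difference $x$, and put $s_i=\lambda\|x^i\|_p$ for block $i$. Comparing Laplace transforms shows that the Euclidean distance seen by $g_i$ is distributed as $s_i\sqrt Y$.

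By Lemma 4.2, block $i$ collides with probability at most $\mathbb Ee^{-s_i^2Y}=e^{-s_i^p}$, and at least
$$\mathbb Ee^{-s_i^2Y-3s_i\sqrt Y}\ \ge\ \mathbb Ee^{-s_i^2Y}\;\mathbb Ee^{-3s_i\sqrt Y}\ \ge\ e^{-s_i^p-3\mu_ps_i}.$$
The first inequality holds because both factors decrease in $Y$, and the second is Jensen's.

The blocks are independent, and Hölder's inequality gives $\sum_is_i\le\lambda B^{1-1/p}\|x\|_p$. Therefore $p_2=e^{-\kappa}$ and
$$\rho\le\frac1{c^p}+\frac{3\mu_p}c\left(\frac B\kappa\right)^{1-1/p}.$$
The case $\kappa<1$ and the cap at $1$ are handled as in A.6. ∎
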